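# On the Optimality of Smoothed Functional Algorithms for Noisy Nonconvex Optimization above Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The search for a stationary point of a nonconvex function on $\mathbb R^d$ is studied when only function values with additive Gaussian noise of variance $\sigma^2$ are observed. For $L$-Lipschitz objectives with initial gap at most $\Delta$, order $d^2\sigma^2\Delta/(\delta\varepsilon)^3$ observations are necessary and sufficient to find a $(\delta,\varepsilon)$-Goldstein stationary point. This is proved when $K=\Delta/(\delta\varepsilon)$ exceeds an absolute constant $C$, $d\ge C\log^2K$, $C\log^{5/2}K\le L/\varepsilon\le K$ and $\sigma\ge L\delta/\sqrt d$. The new part is the lower bound, which covers all adaptive randomized algorithms with unrestricted queries. A Gaussian smoothed functional algorithm with truncated momentum attains it. For objectives with Lipschitz gradient, under the corresponding conditions on $K$ and $d$ alone, the plain smoothed functional algorithm is optimal up to a constant at every noise level.

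*Keywords:* Smoothed functional estimate, nonsmooth optimization, additive noise, minimax complexity, Goldstein stationarity.

## 1. INTRODUCTION

In simulation, control and experimental design, an objective $f:\mathbb R^d\to\mathbb R$ is often accessible only through noisy values. Without convexity, global minimization can take exponentially many observations, so the usual target is an approximately stationary point. The basic question is how many observations this takes.

The finite differences of Kiefer and Wolfowitz (1952) use $2d$ observations per step. The smoothed functional (SF) estimate, which goes back to Katkovnik and Kulchitsky (1972), uses two observations along a Gaussian direction. Chen and Gao (2015) established almost sure convergence of an SF algorithm with expanding truncations, for continuously differentiable Lipschitz objectives with a unique stationary point and additive noise. They left three topics open: the rate of convergence, non-additive noise and, above all, nonsmooth objectives.

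For strongly convex objectives, optimal rates are well understood (Polyak and Tsybakov, 1990; Akhavan et al., 2024; Zhang et al., 2026b). Without convexity, several upper bounds are known. If the gradient is Lipschitz, $O(d\varepsilon^{-2})$ exact values give a gradient of norm at most $\varepsilon$ (Nesterov and Spokoiny, 2017). If the values are noisy and the $p$th derivative is also Lipschitz, Akhavan et al. (2024) need $O(d^2\varepsilon^{-4-2/p})$.

For nonsmooth objectives, the accepted criterion is that of Goldstein (1977) and Zhang et al. (2020). Kornowski and Shamir (2024) combined smoothing with the method of Cutkosky et al. (2023) to meet it with $O(d\delta^{-1}\varepsilon^{-3})$ observations, provided that two observations can share one noise sample. When the noise does not cancel, this approach gives $O(d^2\delta^{-3}\varepsilon^{-3})$; see Liu et al. (2026).

Lower bounds for derivative oracles are due to Carmon et al. (2020), Arjevani et al. (2023) and, in the nonsmooth case, Kornowski (2026). The first two use a chain with a new coordinate for each link, so the dimension is polynomial in $1/\varepsilon$. For function values, Zhang et al. (2026a) prove a joint bound in dimension and accuracy, with reusable samples and queries confined to a ball. Xia and Yuan (2026) give global joint bounds, with consequences for exact values, in certain ranges of gap and dimension. To our knowledge, no earlier lower bound matches the cost of additive noise.

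The present paper supplies that bound. When the dimension is at least a constant times the squared logarithm of the normalized gap $K$, we obtain: 1) the exact order of the complexity for Lipschitz objectives, in the parameter range given in the abstract; 2) the exact order for Lipschitz gradients at every noise level, and for Lipschitz objectives with Lipschitz Hessians in the range of 1); 3) for a Lipschitz $p$th derivative, the best exponent $3+3/p$ of $1/\varepsilon$ among bounds polynomial in $d$. SF algorithms attain the orders in 1) and 2). Those upper bounds adapt known arguments, and we prove them for completeness.

The lower bound places about $K$ hidden directions on a binary tree. All directions at one level share the same coordinates, yet they have to be learned one after another. The hidden cone at each node is a smooth relative of the channel of Kornowski and Shamir (2022). Running the preceding level twice is a device familiar from Klee and Minty (1972). The Gaussian prior follows Rusmevichientong and Tsitsiklis (2010), and its posterior is controlled by the method of mixtures, as in Abbasi-Yadkori et al. (2011).

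Section 2 describes the algorithms and assumptions. Section 3 proves the bounds and ends with the main theorems. Section 4 gives two examples, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear form, and $\partial f$ is the Clarke subdifferential. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on an order of differentiation. We write $A\asymp B$ if $cB\le A\le CB$.

## 2. SMOOTHED FUNCTIONAL ALGORITHMS

### 2.1 Motivation

A point $x$ is *$(\delta,\varepsilon)$-stationary* if the compact convex set
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial f(z)$$
contains a vector of norm at most $\varepsilon$. If the initial gap is $\Delta$ and the noise level is $\sigma$, put
$$K=\frac{\Delta}{\delta\varepsilon},\qquad \nu=\frac{\sigma}{\delta\varepsilon}. \tag{1}$$

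Heuristically, a descent method makes $K$ moves of length $\delta$, and each move needs $d^2\nu^2$ observations to learn a direction. The difficulty is to show that these two costs multiply. An algorithm might reuse information between moves, or query far away where the signal is stronger.

### 2.2 SF Gradient Algorithms

Let $\eta\sim\mathcal N(0,I_d)$ and $f_b(x)=\mathrm E f(x+b\eta)$, where throughout
$$b=\frac{\delta}{10\sqrt d}.$$
With independent copies $\eta_k$ of $\eta$, the two-sided SF estimate at a point $z_k$ is
$$y_{k+1}=\frac{\eta_k}{2b}\big(f(z_k+b\eta_k)-f(z_k-b\eta_k)+\xi_{k+1}\big). \tag{2}$$
Here $\xi_{k+1}$ is the difference of the two observation errors.

The *plain SF algorithm* is
$$x_0=0,\qquad z_k=x_k,\qquad x_{k+1}=x_k-ay_{k+1}. \tag{3}$$
After $n$ steps it returns a uniformly chosen $\hat x\in\{x_0,\dots,x_{n-1}\}$. This is the recursion of Chen and Gao (2015) with constant gains and no truncations.

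The *SF algorithm with truncated momentum* follows Cutkosky et al. (2023). Starting from $x_0=u_0=0$, set
$$z_k=x_k+\tau_ku_k,\qquad x_{k+1}=x_k+u_k,\qquad u_{k+1}=\Pi_r(u_k-ay_{k+1}). \tag{4}$$
Here $\tau_k$ is uniform on $[0,1]$ and independent of the past, and $\Pi_r$ is the projection onto $\{\|u\|\le r\}$. The algorithm runs $B$ consecutive batches of $T$ steps, with $r=\delta/(2T)$. It returns the average $\hat x$ of the $z_k$ in a uniformly chosen batch.

### 2.3 Assumptions

Each result uses some of the following conditions.

**A1.** $f(0)-\inf f\le\Delta$.

**A2.** $f$ is $L$-Lipschitz on $\mathbb R^d$.

**A3($p$).** $f$ is $p$ times differentiable and $D^pf$ is $H$-Lipschitz, where $p\ge1$ is an integer. Under this condition we always set $\delta=(\varepsilon/H)^{1/p}$, including in (1).

**A4.** There is a filtration $\{\mathscr F_k\}$ such that $z_k$ and all earlier steps are $\mathscr F_k$-measurable, $\eta_k$ is independent of $\mathscr F_k$, and
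$$\mathrm E[\eta_k\xi_{k+1}\mid\mathscr F_k]=0,\qquad \mathrm E\big[\|\eta_k\|^2\xi_{k+1}^2\big]\le4d\sigma^2 .$$

*Remark 1.* A4 holds for independent $\mathcal N(0,\sigma^2)$ errors. It holds for any error sequence, centered or not, that has second moments at most $\sigma^2$ and is independent of the algorithm's randomization. It also holds for non-additive noise, if every observation is conditionally unbiased with variance at most $\sigma^2$.

A *general algorithm* chooses each query in $\mathbb R^d$, and finally its output $\hat x$, as a measurable function of a random seed and the preceding observations. It may know all parameters of the problem. An observation at $x$ equals $f(x)$ plus an independent $\mathcal N(0,\sigma^2)$ error.

The *complexity* $N$ of a class of objectives is the least number of observations with which some general algorithm succeeds with probability at least $3/4$ on every member. For a class satisfying A3($p$), success means $\|\nabla f(\hat x)\|\le\varepsilon$. Otherwise it means that $\hat x$ is $(\delta,\varepsilon)$-stationary.

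## 3. CONVERGENCE RATES AND OPTIMALITY

### 3.1 Upper Bounds

The first lemma is a Gaussian form of the variance bound of Shamir (2017).

**Lemma 1.** Assume A4 and either A2 or A3(1). Then $\mathrm E[y_{k+1}\mid\mathscr F_k]=\nabla f_b(z_k)$. Under A2,
$$\mathrm E\|y_{k+1}\|^2\le V_0:=18dL^2+200d^2\sigma^2/\delta^2.$$
Under A3(1),
$$\mathrm E\|y_{k+1}\|^2\le36d\,\mathrm E\|\nabla f_b(z_k)\|^2+V_1,\qquad V_1:=3d\varepsilon^2+200d^2\sigma^2/\delta^2 .$$

**Proof.** Fix $z$ and put $Y(\eta)=(f(z+b\eta)-f(z-b\eta))/(2b)$. Gaussian integration by parts gives $\mathrm E[\eta Y]=\nabla f_b(z)$, which proves the first claim.

Let $g=(\mathrm E\|\nabla Y\|^4)^{1/2}$. The function $Y$ is odd, so it has mean zero. The Gaussian Poincaré inequality, applied to $Y$ and to $Y^2$, gives
$$\mathrm EY^2\le g,\qquad \mathrm EY^4\le g^2+4g(\mathrm EY^4)^{1/2}.$$
Thus $(\mathrm EY^4)^{1/2}\le5g$. Since $\mathrm E\|\eta\|^4\le3d^2$, we get $\mathrm E[\|\eta\|^2Y^2]\le9dg$. By A4,
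$$\mathrm E\|y_{k+1}\|^2\le18d\,\mathrm Eg+2d\sigma^2/b^2,$$
where $g$ is evaluated at $z_k$.

Under A2 we have $g\le L^2$. Under A3(1),
$$\|\nabla f_b-\nabla f\|\le Hb\sqrt d=\varepsilon/10, \tag{5}$$
and $\|\nabla Y\|\le\|\nabla f(z)\|+Hb\|\eta\|$. Hence
$$g\le(\|\nabla f_b(z)\|+\varepsilon/4)^2\le2\|\nabla f_b(z)\|^2+\varepsilon^2/8. \qquad\square$$

The next lemma is the standard descent argument; compare Ghadimi and Lan (2013).

**Lemma 2.** Assume A1, A3(1), A4 and $K\ge1$. With suitable parameters, algorithm (3) uses at most $CK(d+d^2\nu^2)$ observations and achieves $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $3/4$.

**Proof.** The gradient of $f_b$ is $H$-Lipschitz, and $f_b(0)-\inf f_b\le\Delta+Hb^2d/2\le2\Delta$. Take $a=\varepsilon^2/(32HV_1)$, so that $36dHa\le1$. By Lemma 1,
$$\mathrm Ef_b(x_{k+1})\le\mathrm Ef_b(x_k)-\frac a2\mathrm E\|\nabla f_b(x_k)\|^2+\frac{Ha^2V_1}{2}.$$
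Summing over $n=\lceil128\Delta/(a\varepsilon^2)\rceil\le CK(d+d^2\nu^2)$ steps gives
$$\mathrm E\|\nabla f_b(\hat x)\|^2\le\frac{4\Delta}{an}+HaV_1\le\frac{\varepsilon^2}{16}.$$
Markov's inequality and (5) finish the proof. $\square$

**Lemma 3.** Assume A1, A2, A4 and $1\le L/\varepsilon\le\min\{K,\mathrm e^d\}$. With suitable parameters, algorithm (4) uses at most $CK(dL^2/\varepsilon^2+d^2\nu^2)$ observations and returns a $(\delta,\varepsilon)$-stationary point with probability at least $3/4$. If A3(2) also holds, then $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $3/4$.

**Proof.** Take $B=\lceil64K\rceil$, $T=\lceil48^2V_0/\varepsilon^2\rceil$ and $a=2r/\sqrt{V_0T}$. The number of observations is $2BT$, which has the stated order.

We have $f_b(0)-\inf f_b\le\Delta+L\delta/10\le2\Delta$. Averaging over $\tau_k$ gives
$$\mathrm E[f_b(x_{k+1})-f_b(x_k)]=\mathrm E[y_{k+1}^Tu_k].$$
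For every $\|u\|\le r$,
$$2a\,y_{k+1}^T(u_k-u)\le\|u_k-u\|^2-\|u_{k+1}-u\|^2+a^2\|y_{k+1}\|^2.$$
Sum this over one batch, and choose $u$ of length $r$ opposite to $\sum y_{k+1}$. Taking expectations,
$$\mathrm E\sum y_{k+1}^Tu_k\le-r\,\mathrm E\Big\|\sum y_{k+1}\Big\|+2r\sqrt{V_0T}\le-r\,\mathrm E\Big\|\sum\nabla f_b(z_k)\Big\|+3r\sqrt{V_0T}.$$
The last step uses the orthogonality of martingale differences.

Let $\bar g$ be the average of $\nabla f_b(z_k)$ over the selected batch. Summing over the batches gives
$$\mathrm E\|\bar g\|\le\frac{4\Delta}{\delta B}+3\sqrt{V_0/T}\le\frac\varepsilon8.$$
So $\|\bar g\|\le\varepsilon/2$ with probability at least $3/4$.

In that batch, $\|z_k-\hat x\|\le rT=\delta/2$. Therefore the mean of $\nabla f(z_k+b\eta)$, conditioned on $\|\eta\|\le5\sqrt d$, lies in $\partial_\delta f(\hat x)$. It differs from $\nabla f_b(z_k)$ by at most
$$2L\,\mathrm P(\|\eta\|>5\sqrt d)\le2L\mathrm e^{-8d}\le\varepsilon/2.$$
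By convexity, $\bar g$ is within $\varepsilon/2$ of $\partial_\delta f(\hat x)$. This proves the first claim.

Under A3(2), expand $\nabla f(z_k+b\eta)$ about $\hat x$. The linear terms average to zero, so
$$\|\bar g-\nabla f(\hat x)\|\le\frac H2\Big(\frac{\delta^2}4+b^2d\Big)\le\frac\varepsilon2. \qquad\square$$

### 3.2 A Family of Hard Objectives

Fix an integer $J\ge1$ with $d\ge2J$. Split $x\in\mathbb R^d$ into blocks $x^{(1)},\dots,x^{(J)}$. Each block with $j\ge2$ has dimension $m'=\lfloor d/(2J)\rfloor$, and the first has dimension $m=d-(J-1)m'\ge d/2$. Put
$$t_j=(1+\|x^{(j)}\|^2)^{1/2},\qquad e_j=x^{(j)}/t_j.$$

Consider the tree of binary strings $v$ of length at most $J$. The *level* of $v$ is $J$ minus its length. Strings of level $0$ are *leaves*, and the others are *nodes*. A node $v$ has left child $v0$ and right child $v1$. The root is $\varnothing$.

Each node $v$ of level $j$ carries a vector $w_v$, called its *key*, in the space of block $j$. A family of keys is *regular* if $0.9\le\|w_v\|\le1.1$ for all $v$.

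Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Set
$$\gamma=2500,\qquad R_j=\frac{2^{j+1}}{j^2}\ge1,\qquad \varphi_j(s)=\int_0^s\big(\psi(u)-\psi(u-2R_j)\big)\,\mathrm du .$$
Then $0\le\varphi_j\le2R_j$ and $0\le\varphi_j'\le1$. Also $\varphi_j=0$ on $(-\infty,0]$ and $\varphi_j'=1$ on $[1,2R_j]$. Define constants by
$$W_0=0,\qquad D_j=W_{j-1}+4\gamma,\qquad W_j=W_{j-1}+D_j+10R_j .$$
Since $2^{-j}W_j=\sum_{i\le j}2^{-i}(4\gamma+10R_i)$, we have $W_j\le C2^j$.

For a node $v$ of level $j$, define three functions of $x^{(j)}$:
$$s_v=w_v^Tx^{(j)}-\frac{t_j}2,\qquad \lambda_v=\psi\Big(\frac{s_v}{R_j}-1\Big),\qquad \ell_v=\gamma\,w_v^Te_j. \tag{6}$$
Next define functions $S_v$ and $G_v(\zeta)$ of the first $j$ blocks, where $\zeta$ is a real parameter. For a leaf, $S_v=0$ and $G_v(\zeta)=\zeta$. For a node,
$$\begin{aligned}S_v&=(1-\lambda_v)S_{v0}+\lambda_v(D_j+S_{v1})+5\varphi_j(s_v),\\ G_v(\zeta)&=(1-\lambda_v)G_{v0}(\ell_v)+\lambda_vG_{v1}(\zeta).\end{aligned} \tag{7}$$
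The hard objective is
$$F=\sum_{j=1}^Jt_j-S_\varnothing-G_\varnothing(0). \tag{8}$$

Informally, descent first completes the left subtree of $v$. This switches on the bounded signal $\ell_v$, which leads $x^{(j)}$ into the region $s_v>0$. Crossing that region replaces the left subtree by the right one, which has new keys in the same coordinates.

The function $G$ has a useful explicit form. Descend from $v$, turning right at each node $v'$ with probability $\lambda_{v'}$, and let $\pi_{v,\omega}$ be the probability of reaching the leaf $\omega$. Let $\omega^+$ be the last node at which the path from the root to $\omega$ turns left. Unfolding (7) gives
$$G_\varnothing(0)=\sum_{\omega\ne1\cdots1}\pi_{\varnothing,\omega}\,\ell_{\omega^+}. \tag{9}$$
Moreover, $G_v(\zeta)$ is affine in $\zeta$. Its slope $E_v\in[0,1]$ equals $1$ at a leaf and $\lambda_vE_{v1}$ at a node. For regular keys and $v$ of level $j$, induction gives
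$$0\le S_v\le W_j,\qquad |G_v(\zeta)|\le2\gamma\quad\text{whenever }|\zeta|\le2\gamma. \tag{10}$$

**Lemma 4.** For each integer $p\ge1$ there is $C_0\ge1$, depending only on $p$, such that for regular keys
$$F(0)-\inf F\le C_02^J,\qquad\|\nabla F\|\le C_0J^{5/2},\qquad\|D^qF\|\le C_0\quad(2\le q\le p+1).$$

**Proof.** The first bound follows from (10), because each $t_j$ is smallest at the origin.

By polarization, it suffices to bound the derivatives $\partial^q$ along a fixed unit vector. Let $\rho_j$ be the norm of its $j$th block, so that $\sum\rho_j^2=1$.

The quantity $t_j$ is the norm of $(1,x^{(j)})$, and along a line this vector stays in a plane. Homogeneity therefore gives, with constants independent of the dimension,
$$|\partial^qt_j|\le C\rho_j^qt_j^{1-q},\qquad\|\partial^qe_j\|\le C\rho_j^q\qquad(q\ge1).$$
Derivatives of $\lambda_v$ vanish unless $s_v\ge R_j$, and then $t_j\ge R_j$. The chain rule yields, for $q\ge1$,
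$$|\partial^q\lambda_v|\le C(\rho_j/R_j)^q,\qquad|\partial^q\varphi_j(s_v)|+|\partial^q\ell_v|\le C\rho_j^q. \tag{11}$$

We treat the three terms of (8) in turn. The sum $\sum t_j$ has first derivative at most $C\sqrt J$ and higher derivatives at most $C$.

Let $M_{q,j}$ be the supremum of $|\partial^qS_v|$ over all points and all $v$ of level $j$, so $M_{q,0}=0$. Apply Leibniz's rule to (7). The terms in which $\lambda_v$ is not differentiated form a convex combination, so
$$M_{q,j}\le M_{q,j-1}+C\rho_j^q\big(1+2^jR_j^{-q}\big)+C\sum_{i=1}^{q-1}R_j^{-i}M_{q-i,j-1}.$$
For $q=1$ this gives $M_{1,j}\le C\sum_{i\le j}i^2\rho_i\le Cj^{5/2}$. For $q\ge2$, induction on $q$ bounds the increment by $C(\rho_j^2+j^{5/2}/R_j)$. These increments have a bounded sum, so $M_{q,j}\le C$.

Finally, let $M'_{q,j}$ be the corresponding supremum of $\sum_\omega|\partial^q\pi_{v,\omega}|$. Then $M'_{0,j}=1$. For $q\ge1$ we have $M'_{q,0}=0$ and
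$$M'_{q,j}\le M'_{q,j-1}+C\sum_{i=1}^qR_j^{-i}M'_{q-i,j-1}.$$
Since $\sum R_j^{-1}<\infty$, induction on $q$ gives $M'_{q,j}\le C$. By (9) and (11), $|\partial^qG_\varnothing(0)|\le C$. $\square$

Let $v_*=1\cdots1$ be the rightmost node of level $1$.

**Lemma 5.** For regular keys, $\|\nabla F(x)\|<1/3$ implies $s_{v_*}(x)>0$.

**Proof.** For $v$ of level $j$ and a constant $|\zeta|\le2\gamma$, put
$$F_{v,\zeta}=\sum_{i\le j}t_i-S_v-G_v(\zeta).$$
We prove by induction on $j$ that
$$\|\nabla F_{v,\zeta}\|\ge1/3\quad\text{wherever }E_v<1. \tag{12}$$
This suffices, because $E_\varnothing=1$ forces $\lambda_{v_*}=1$. At level $0$ there is nothing to prove.

Let $v$ be a node of level $j$, and abbreviate $w_v,s_v,t_j,e_j$ to $w,s,t,e$. Put $\tilde w=w-(w^Te)e$. The gradient of $F_{v,\zeta}$ in block $j$ is
$$g=e-\kappa\Big(w-\frac e2\Big)-\frac{\theta\gamma}{t}\tilde w, \tag{13}$$
where $\theta=(1-\lambda_v)E_{v0}\in[0,1]$ and
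$$\kappa=5\varphi_j'(s)+\frac1{R_j}\psi'\Big(\frac s{R_j}-1\Big)\big[D_j+S_{v1}+G_{v1}(\zeta)-S_{v0}-G_{v0}(\ell_v)\big].$$
The bracket is nonnegative by (10) and the choice of $D_j$. Since $1-\|e\|^2=t^{-2}$, we obtain
$$-\frac{w^Tg}{\|w\|}\ge-1+0.4\kappa+\frac{0.9\,\theta\gamma}{t^3}. \tag{14}$$

*Case 1: $1\le s\le2R_j$.* Here $\kappa\ge5$, and (14) gives $\|g\|\ge1$.

*Case 2: $s>2R_j$.* Here $\lambda_v=1$ and $E_{v1}=E_v<1$. With block $j$ frozen, $F_{v,\zeta}$ differs from $F_{v1,\zeta}$ by a constant. The induction hypothesis bounds the gradient in the lower blocks.

*Case 3: $s<1$ and $E_{v0}<1$.* Here $\lambda_v=0$. With block $j$ frozen, $\ell_v$ is a constant in $[-2\gamma,2\gamma]$, and $F_{v,\zeta}$ differs from $F_{v0,\ell_v}$ by a constant. The induction hypothesis applies again.

*Case 4: $s<1$ and $E_{v0}=1$.* Here $\theta=1$ and $\kappa=5\varphi_j'(s)$, so $0\le\kappa s\le5$. If $t\le10$, then (14) gives $\|g\|\ge1$.

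Suppose that $t>10$, so $\|e\|>0.99$. Since $w-e/2=\tilde w+(s/t)e$, equation (13) becomes
$$g=\alpha e-\beta\tilde w,\qquad\alpha=1-\kappa s/t\ge\tfrac12,\qquad\beta=\kappa+\gamma/t\ge0.$$
Note that $e^T\tilde w=w^Te/t^2$. If $w^Te\le0$, then $\|g\|\ge\alpha\|e\|>1/3$.

Otherwise $0<w^Te=1/2+s/t<0.6$. Then $\|\tilde w\|\ge0.3$, and the projection of $e$ on $\tilde w$ has length at most $0.02$. The component of $g$ orthogonal to $\tilde w$ therefore has length at least $0.97\alpha>1/3$. This proves (12). $\square$

### 3.3 The Cost of Learning the Keys

**Lemma 6.** There are absolute constants $c_1,C_1>0$ with the following property. Let $d\ge C_1J^2$ and $\sigma\ge0$. For every general algorithm that makes at most $c_12^J(d+d^2\sigma^2)$ observations, there are regular keys such that, when it is run on $F$,
$$\mathrm P\big(\|\nabla F(\hat x)\|<1/3\big)\le1/4 .$$

**Proof.** Draw the keys independently, with law $\mathcal N(0,I/m)$ at level $1$ and $\mathcal N(0,I/m')$ at the other levels. Put
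$$n_0=\Big\lfloor\frac{m+m^2\sigma^2/\gamma^2}{64}\Big\rfloor,\qquad n=2^{J-1}n_0.$$
For large $C_1$ we have $m\ge64$, and hence $n\ge c_12^J(d+d^2\sigma^2)$ for an absolute $c_1$. By adding unused queries, we may assume that the algorithm makes exactly $n$ observations.

*Step 1: an auxiliary experiment.* Order the tree recursively: first the left subtree, then the node, then the right subtree. Denote this order by $\prec$. Leaves and nodes alternate in it. The node just after a leaf $\omega$ is $\omega^+$, and the node just before $\omega$ is the last one at which the path to $\omega$ turns right.

Let $v_1\prec\dots\prec v_{2^{J-1}}=v_*$ be the nodes of level $1$. Define $F_i$ by (6)–(8), but with $s_v$ replaced by $0$ for every $v\succeq v_i$. This sets $\lambda_v$ and $\varphi_j(s_v)$ to zero at those nodes.

In $F_i$, the function $S_\varnothing$ and the weights $\pi_{\varnothing,\omega}$ depend only on keys preceding $v_i$. A path with nonzero weight can turn right only at nodes preceding $v_i$, so its leaf satisfies $\omega^+\preceq v_i$. By (9),
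$$F_i(x)=h_i(x)-a_i(x)^Tw_{v_i},\qquad\|a_i(x)\|\le\gamma, \tag{15}$$
where $h_i$ and $a_i$ depend only on keys preceding $v_i$.

Divide the queries into $2^{J-1}$ consecutive phases of length $n_0$. In the auxiliary experiment, a query $x$ in phase $i$ is answered by $F_i(x)$ plus noise. Regard $\hat x$ as one more, unanswered, query of the last phase.

Call a query $x$ in phase $i$ a *hit* if $s_v(x)>0$ for some $v\succeq v_i$. If $x$ is not a hit, then $F_i(x)=F(x)$.

*Step 2: hits are rare in the auxiliary experiment.* Fix a phase $i$. Condition on the seed, the keys preceding $v_i$, and all answers in earlier phases. By (15), the remaining keys still have their prior law.

Each answer in phase $i$ is a linear measurement of $w_{v_i}$ with Gaussian error. After $k$ of them, $w_{v_i}$ has a Gaussian posterior $\mathcal N(\mu_k,\Sigma_k)$ with $\Sigma_k\le I/m$, and the later keys keep their prior law.

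If the next measurement vector is $a$, then
$$\Sigma_k-\Sigma_{k+1}=\frac{\Sigma_kaa^T\Sigma_k}{a^T\Sigma_ka+\sigma^2},$$
which is read as zero if the denominator vanishes. Given the past, $\mu_{k+1}-\mu_k$ is centered Gaussian with this covariance. Since $\|\Sigma_ka\|^2\le a^T\Sigma_ka/m$ and $a^T\Sigma_ka\le\gamma^2/m$, its trace is at most $(m+m^2\sigma^2/\gamma^2)^{-1}$. Hence $\Lambda_k=I/m-\Sigma_k$ satisfies
$$0\le\Lambda_k\le I/m,\qquad\operatorname{tr}\Lambda_k\le1/64\qquad(k\le n_0).$$

For each fixed $u\in\mathbb R^m$, the process $\exp(u^T\mu_k-u^T\Lambda_ku/2)$ is a martingale with mean one. Integrating over $u\sim\mathcal N(0,mI)$ gives
$$1=\mathrm E\Big[\det(I+m\Lambda_k)^{-1/2}\exp\Big(\tfrac12\mu_k^T(\Lambda_k+I/m)^{-1}\mu_k\Big)\Big]\ge \mathrm e^{-m/128}\,\mathrm E\,\mathrm e^{m\|\mu_k\|^2/4}.$$
Therefore $\mathrm P(\|\mu_k\|>1/4)\le \mathrm e^{-m/128}$ for every $k\le n_0$.

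The event $s_v(x)>0$ means that $w_v^Te_j>1/2$, where $\|e_j\|\le1$ and $e_j$ is determined by the past. For $v=v_i$, its conditional probability is at most $\mathrm e^{-m/32}$ when $\|\mu_k\|\le1/4$. For a later node it is at most $\mathrm e^{-m'/8}$. There are $2^J-1$ nodes, so every query, including $\hat x$, is a hit with probability at most
$$\chi=2^J\mathrm e^{-m'/128}. \tag{16}$$

*Step 3: comparison with the true experiment.* Fix regular keys $w$. Let $P_w$ and $P'_w$ be the laws of the seed and the answers in the true and auxiliary experiments. Let $Z$ count the hits among the $n$ answered queries.

With the same seed and the same noise, the two experiments agree until the first hit. Thus $\mathrm{TV}(P_w,P_w')\le\mathrm E'_wZ$.

The bounds (10) also hold in the construction of $F_i$, so $|F-F_i|\le C2^J$. For $\sigma>0$, the chain rule for relative entropy gives
$$\mathrm{KL}(P'_w\,\|\,P_w)\le C4^J\sigma^{-2}\,\mathrm E'_wZ.$$

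Now average over the keys. By (16),
$$\mathrm E\,\mathrm E'_wZ\le n\chi\le4^Jd^2\max\{1,\sigma^2\}\,\mathrm e^{-m'/128}.$$
Use the coupling bound when $\sigma\le1$. When $\sigma>1$, use the entropy bound with the inequalities of Pinsker and Jensen. In both cases,
$$\mathrm E\big[\mathbf 1_{\rm regular}\,\mathrm{TV}(P_w,P_w')\big]\le C4^Jd^2\mathrm e^{-m'/256}.$$

By Lemma 5, an output with $\|\nabla F(\hat x)\|<1/3$ is a hit when the keys are regular. Together with (16), this gives
$$\mathrm E\big[\mathbf 1_{\rm regular}\,P_w(\|\nabla F(\hat x)\|<1/3)\big]\le C4^Jd^2\mathrm e^{-m'/256}. \tag{17}$$
The chi-square tail bound shows that the keys are regular with probability at least $1-2^{J+1}\mathrm e^{-m'/256}$.

Finally, $J\le\sqrt d$ gives $4^Jd^2\le \mathrm e^{3\sqrt d}$, while $m'\ge d/(4J)\ge\sqrt{C_1d}/4$. For a large absolute $C_1$, the right side of (17) is at most $1/8$ and the keys are regular with probability at least $1/2$. Some regular family therefore has the required property. $\square$

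### 3.4 Main Results

The preceding lemmas now determine the complexity.

**Theorem 1.** There is an absolute constant $C$ such that the following hold whenever $K\ge C$ and $d\ge C\log^2K$.

(i) Consider the class defined by A1 and A2, and suppose that
$$C\log^{5/2}K\le L/\varepsilon\le K,\qquad\sigma\ge L\delta/\sqrt d. \tag{18}$$
Then
$$N\asymp\frac{d^2\sigma^2\Delta}{\delta^3\varepsilon^3}.$$

(ii) For the class defined by A1 and A3(1), and for every $\sigma\ge0$,
$$N\asymp\frac{dH\Delta}{\varepsilon^2}+\frac{d^2\sigma^2H^3\Delta}{\varepsilon^6}.$$

(iii) For the class defined by A1, A2 and A3(2), under (18),
$$N\asymp\frac{d^2\sigma^2H^{3/2}\Delta}{\varepsilon^{9/2}}.$$

All implied constants are absolute. Algorithm (3) attains (ii), and algorithm (4) attains (i) and (iii), under any noise satisfying A4.

**Proof.** Take $C_0$ from Lemma 4 with $p=2$, and set
$$\rho=7C_0\delta,\qquad A=7\varepsilon\rho,\qquad J=\Big\lfloor\log_2\frac K{49C_0^2}\Big\rfloor,\qquad f(x)=A\,F(x/\rho).$$
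For large $C$ we have $J\ge1$, $2^J\asymp K$ and $d\ge C_1J^2$. For regular keys, Lemma 4 gives
$$f(0)-\inf f\le\Delta,\qquad\|\nabla f\|\le7C_0\varepsilon J^{5/2},\qquad\|D^{q+1}f\|\le\varepsilon/\delta^q\quad(1\le q\le p). \tag{19}$$
Thus $f$ belongs to the class under consideration. In (i) and (iii), this uses the first inequality of (18).

Suppose that $\|\nabla F(\hat x/\rho)\|\ge1/3$. Then $\|\nabla f(\hat x)\|\ge7\varepsilon/3$. By (19), the set $\partial_\delta f(\hat x)$ lies within distance $\varepsilon$ of $\nabla f(\hat x)$. So $\hat x$ fails both criteria of success.

Observing $f$ at noise level $\sigma$ is equivalent to observing $F$ at noise level $\sigma/A=\nu/(49C_0)$. Lemma 6 now gives, in all three cases,
$$N\ge cK(d+d^2\nu^2). \tag{20}$$

In case (ii), Lemma 2 matches (20). In cases (i) and (iii), we have $1\le L/\varepsilon\le K\le \mathrm e^d$, and (18) gives $dL^2/\varepsilon^2\le d^2\nu^2$. Hence Lemma 3 matches (20). Substituting (1) and the value of $\delta$ gives the three formulas. $\square$

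The same construction identifies the exponent of the accuracy for every order of smoothness. The upper bound below uses polynomial models, in the spirit of Birgin et al. (2017). It counts observations only and makes no claim about computing time.

**Theorem 2.** Fix an integer $p\ge1$ and consider the class defined by A1 and A3($p$). There are constants $c,C$, depending only on $p$, such that for $K\ge C$ and every $\sigma\ge0$,
$$N\le Cd^{6p}K(1+\nu^2)\log(dK).$$
If also $d\ge C\log^2K$, then $N\ge cK(d+d^2\nu^2)$.

Consequently, for fixed $\Delta,H,\sigma>0$, the infimum of the exponents $\alpha$ such that $N\le\operatorname{poly}(d)\,\varepsilon^{-\alpha}$ for all $d$ and all small $\varepsilon$ is $3+3/p$.

**Proof.** The proof of (20) applies with $C_0$ chosen for the given $p$. It remains to prove the upper bound.

Let $Q=\binom{d+p}p\le(d+1)^p$ be the dimension of the space of polynomials of degree at most $p$. Choose $Q$ points of the closed unit ball that maximize the absolute value of the interpolation determinant. By Cramer's rule, their Lagrange polynomials are bounded by $1$ on the ball. We also use the inequality of Kellogg (1928): on the unit ball, $\sup\|\nabla P\|\le p^2\sup|P|$ for every real polynomial $P$ of degree at most $p$.

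Put $\theta=1/(24p^2Q)$ and $r=\theta\delta$. On the ball of radius $r$ about the current point $x$, the Taylor polynomial $P_0$ of degree $p$ satisfies
$$|f-P_0|\le\theta\varepsilon r,\qquad\|\nabla f-\nabla P_0\|\le\theta\varepsilon .$$
By averaging observations, estimate $f$ within $\theta\varepsilon r$ at the $Q$ rescaled points. Let $P$ interpolate the estimates. Then $|P-P_0|\le2Q\theta\varepsilon r$ on the ball, and so
$$\|\nabla P-\nabla f\|\le3p^2Q\theta\varepsilon=\varepsilon/8 .$$

Let $z$ minimize $P(z)+\varepsilon\|z-x\|^2/(4r)$ over the ball. If $z$ is interior, then $\|\nabla P(z)\|\le\varepsilon/2$, so $\|\nabla f(z)\|\le\varepsilon$ and we return $z$. Otherwise $P(z)\le P(x)-\varepsilon r/4$, so $f(z)\le f(x)-\varepsilon r/8$ and we continue from $z$.

Starting at $0$, this stops within $1+8K/\theta$ rounds if all estimates are accurate; we terminate it then in any case. By the Gaussian tail bound, $C(1+\nu^2\theta^{-4}\log(KQ/\theta))$ observations per point make all estimates accurate with probability at least $3/4$. Multiplying by the numbers of points and rounds gives the upper bound.

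For the last assertion, note that $K\nu^2=\sigma^2\Delta H^{3/p}\varepsilon^{-3-3/p}$, and apply the lower bound with $d=\lceil C\log^2K\rceil$. $\square$

## 4. EXAMPLES

First, let $L=\Delta=\sigma=1$ and $\delta=\varepsilon$, so that $K=\varepsilon^{-2}$. For small $\varepsilon$ and $d\ge C\log^2(1/\varepsilon)$, Theorem 1(i) gives $N\asymp d^2\varepsilon^{-6}$. Theorem 1(ii) gives the same order for smooth objectives with $H=1$. In this regime, nonsmoothness costs only a constant factor. With shared noise samples, $O(d\varepsilon^{-4})$ observations suffice (Kornowski and Shamir, 2024), so the two observation models differ by a factor of order at least $d\varepsilon^{-2}$.

The second example shows that Theorem 1(i) needs a condition on the dimension. Let
$$L/\varepsilon=\log^3K,\qquad\sigma=L\delta,\qquad d\le\frac{\log K}{15\log\log K}.$$
For large $K$, condition (18) holds, but we show that $N\le K^{1/2}$. The method is repeated penalization, as in the variational principle of Borwein and Preiss (1987).

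Let $J=O(\log K)$ be the least positive integer with $2^{J-1}\ge KJ$. Put $\Delta_j=2^{-j}\Delta$, $f_0=f$ and $x_0=0$. Suppose that $f_j(x_j)\le\inf f_j+\Delta_j$, and define
$$f_{j+1}=f_j+\frac\varepsilon J\|\cdot-x_j\|.$$
This function is $2L$-Lipschitz and attains its minimum within distance $J\Delta_j/\varepsilon$ of $x_j$. That ball has a $\Delta_j/(8L)$-net of at most $(17JL/\varepsilon)^d\le K^{1/3}$ points. Estimate $f$ on the net within $\Delta_j/8$, and let $x_{j+1}$ minimize the resulting estimate of $f_{j+1}$. Then $f_{j+1}(x_{j+1})\le\inf f_{j+1}+\Delta_{j+1}$.

Do this for $j=0,\dots,J-2$. A minimizer $z$ of $f_J$ lies within $J\Delta_{J-1}/\varepsilon\le\delta$ of $x_{J-1}$, and $\partial f(z)$ contains a vector of norm at most $\varepsilon$. So $x_{J-1}$ is $(\delta,\varepsilon)$-stationary.

In these stages $\Delta_j\ge\delta\varepsilon/J$. A number of observations per net point that is polylogarithmic in $K$ therefore makes all estimates accurate with probability at least $3/4$. The total is at most $K^{1/2}$ for large $K$.

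## 5. CONCLUSION

Under the conditions of Theorem 1, no use of noisy function values improves on the two-sided Gaussian SF estimate by more than a constant factor. The plain recursion is optimal for Lipschitz gradients, and truncated momentum makes the method optimal for nonsmooth objectives. By Remark 1, the same orders hold for unbiased non-additive noise of bounded variance with fresh samples, since that model contains the additive Gaussian one.

Three questions are not settled here. The dimension threshold for Theorem 1(i) is located only between the orders $\log K/\log\log K$ and $\log^2K$. Our bounds for Lipschitz objectives do not match when $\sigma$ is much smaller than $L\delta/\sqrt d$. For $p\ge3$, Theorem 2 gives the exponent of $\varepsilon$ but not the optimal power of $d$.

## REFERENCES

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

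Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A.B. (2024). Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *Journal of Machine Learning Research*, 25. arXiv:2306.02159.

Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 165–214.

Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., and Toint, P.L. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163, 359–368.

Borwein, J.M. and Preiss, D. (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the American Mathematical Society*, 303, 517–527.

Carmon, Y., Duchi, J.C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 71–120.

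Chen, X.M. and Gao, C. (2015). On the convergence of smoothed functional stochastic optimization algorithms. *IFAC-PapersOnLine*, 48(28), 229–233.

Cutkosky, A., Mehta, H., and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *International Conference on Machine Learning*.

Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2341–2368.

Goldstein, A.A. (1977). Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13, 14–22.

Katkovnik, V. and Kulchitsky, Y. (1972). Convergence of a class of random search algorithms. *Automation and Remote Control*, 33(8), 1321–1326.

Kellogg, O.D. (1928). On bounded polynomials in several variables. *Mathematische Zeitschrift*, 27, 55–64.

Kiefer, J. and Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *The Annals of Mathematical Statistics*, 23(3), 462–466.

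Klee, V. and Minty, G.J. (1972). How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Kornowski, G. (2026). The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

Kornowski, G. and Shamir, O. (2022). Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research*, 23.

Kornowski, G. and Shamir, O. (2024). An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *Journal of Machine Learning Research*, 25. arXiv:2307.04504.

Liu, C., Wan, Z., Ye, H., and Lui, J.C.S. (2026). Stochastic non-smooth non-convex optimization with decision-dependent distributions. Preprint.

Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 527–566.

Polyak, B.T. and Tsybakov, A.B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26(2), 126–133.

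Rusmevichientong, P. and Tsitsiklis, J.N. (2010). Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2), 395–411.

Shamir, O. (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18.

Xia, Y. and Yuan, X.T. (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. (2026a). Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. (2026b). Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. *International Conference on Machine Learning*.
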